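# Robust Failure of Entropy Annealing under Non-Exponential Discounting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vanishing entropy regularization produces equilibria of time-inconsistent control problems along subsequences of temperatures. We show that passing to a subsequence can be unavoidable, and that a small perturbation of the model need not help. For every smooth, positive, non-exponential discount function on a finite horizon and every cooling schedule, there is an open set of problems whose regularized equilibrium values oscillate between two separated levels along that schedule. These problems have one state variable, two actions, constant nonzero volatility, and a unique equilibrium at each positive temperature.

The center of the open set is $C^\infty$ except for one deterministic reward path, which lies in the Zygmund class $\mathcal C^3$ and is smooth away from a single instant. Openness refers to this norm for the path and to the $C^{12}$ norm for the drift and the other rewards. Within this class of discounted problems, annealed values converge for a dense set of models if and only if discounting is exponential. Every problem in the open set also has a continuum of unregularized relaxed equilibria. The proof reduces the equilibrium system to a scalar Volterra equation. One chain of pulses cancels the unknown perturbation, and a second chain carries a parity from the thermal scale to a fixed scale.

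## 1. Introduction

Adding an entropy reward to a control problem turns the choice of an action into a Gibbs distribution at a temperature $\tau$. For a time-consistent objective this changes the optimal value only slightly, and the original value is recovered as $\tau\downarrow0$ [18]. In finite games, lowering the temperature along a branch of logit equilibria is a standard way of selecting a Nash equilibrium [17].

Under non-exponential discounting the objective changes with the date of evaluation, and optimality is replaced by equilibrium among successive selves [3, 22]. Entropy regularization has become a main tool here as well. It gives relaxed equilibria for Markov decision processes [1], controlled diffusions [19], and mean field games [2]. At fixed temperature, policy iteration converges to a solution of the exploratory equilibrium HJB (EEHJB) system [16]. The zero-temperature limits in [1, 2, 19] are obtained by compactness, along subsequences.

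Wu [21] studied how the regularized equilibrium reacts to model errors as the temperature falls. He showed that a positive feedback cycle can amplify errors by $e^{C/\tau}$, and he gave cooling conditions under which the estimated and the true regularized equilibria stay close. Such conditions compare two equilibria at the same temperature. They do not say whether the true regularized equilibrium has a limit, which is needed if annealing is to select or learn one equilibrium. Moreover, the exponential lower bounds in [21] are attained at exactly tied models. One could therefore hope that low-temperature pathologies disappear after a generic perturbation.

We prove that annealing can fail to converge on an open set of models. The setting is a finite horizon, a scalar diffusion with constant volatility, and two actions. Given any smooth, positive, non-exponential discount function and any schedule $\tau_n\to0$, Theorem 2.2 provides a ball of models on which the equilibrium value at a fixed point satisfies

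$$\liminf_{n}J_{\tau_n}\le J_-<J_+\le\limsup_n J_{\tau_n}.$$

At the center of the ball, discounting is the only source of time inconsistency. The ball contains all $C^{12}$-small perturbations of the drift and rewards, including those that make preferences depend on the initial state. One reward path has only the Zygmund regularity $\mathcal C^3$, so it is $C^{2,\alpha}$ for every $\alpha<1$. We do not obtain an open set of $C^\infty$ models.

The mechanism is best described in reverse time $s$. The advantage of action $1$ has a ridge of height $h(s)$ that moves through the state space, and action $1$ is used in a strip of width about $2\sqrt{h_+}$. Activity in this strip changes the scores of earlier selves because they disagree with the acting self about discounting. To leading order,

$$h(s)=g(s)+E(s)-\int^s\sqrt{s-u}\;\mathsf m_\tau(h(u))\,du .$$

Here $g$ is a chosen reward path, $E$ is the unknown effect of the perturbation, and $\mathsf m_\tau(h)$ is a thermal smoothing of $2\sqrt{h_+}$. In the terminology of [21], this is negative feedback of smoothing order $3/2$.

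We choose $g$ so that activity occurs in short pulses accumulating at $s=0$ from both sides. The pulses at negative times measure $E$ and cancel it to third order at the origin. This restores, for every nearby model, the tie that a perturbation would otherwise destroy. At positive times, each pulse that fires suppresses the next one. The temperature cuts this chain at a scale proportional to $\tau^{1/3}$, and the parity of the remaining length decides whether the last pulse fires.

Nonconvergence through an alternation of scales is known for Gibbs measures [5, 11], also along a prescribed temperature sequence [8], and for entropic optimal transport [14]. Multiscale constructions also give nonselection by vanishing diffusion [6]. We borrow that general idea. Feedback on a sequence of shrinking time intervals is familiar from finite-time stabilization [7], and nonuniqueness for Volterra equations with sublinear nonlinearities is classical [4]. We use the entropy cancellation of [21]; a related cancellation at the acting self appears in [9]. The new ingredients are the ridge reduction and the cancelling pulses, which make the alternation robust.

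Section 2 states the model and the main theorem. Section 3 treats the scalar Volterra equation, and Section 4 derives that equation from the EEHJB system and proves the theorem. Section 5 gives consequences for selection and learning, together with an exactly solvable example with analytic data.

## 2. Exploratory equilibria and the main theorem

Fix $T>0$ and a positive discount function $\delta\in C^\infty([0,T])$ with $\delta(0)=1$. It is *exponential* if $\delta(u)=e^{\delta'(0)u}$ on $[0,T]$.

The actions are $0$ and $1$. A policy is a Borel function $\chi:[0,T]\times\mathbb R\to[0,1]$, the probability of action $1$. For a function $f$ of the action, put

$$f^\chi=(1-\chi)f(\cdot,0)+\chi f(\cdot,1),\qquad \hat f=f(\cdot,1)-f(\cdot,0).$$

Let $\operatorname{KL}(\chi)\in[0,\log2]$ be the relative entropy with respect to the uniform law. The state solves

$$dX_t=b^\chi(t,X_t)\,dt+\sqrt2\,dB_t .$$

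The self with reference time and state $(\vartheta,y)$ values a continuation from $(t,x)$, $t\ge\vartheta$, at

$$
\begin{aligned}
V^\chi(\vartheta,y;t,x)=\mathbb E_{t,x}\Big[&\int_t^T\delta(u-\vartheta)\big\{r^\chi(\vartheta,y;\cdot)+\gamma\chi-\tau\operatorname{KL}(\chi)\big\}(u,X_u)\,du\\
&+\delta(T-\vartheta)F(\vartheta,y;X_T)\Big].
\end{aligned}\tag{2.1}
$$

The *reward path* $\gamma=\gamma(t)$ is a deterministic payment for using action $1$. Equivalently, $V^\chi$ is the bounded mild solution of

$$\partial_tV+\partial_x^2V+b^\chi\partial_xV+\delta(t-\vartheta)\{r^\chi+\gamma\chi-\tau\operatorname{KL}(\chi)\}=0\tag{2.2}$$

with terminal value $\delta(T-\vartheta)F$. The score of action $1$ relative to action $0$ is

$$q^\chi(t,x)=\hat b(t,x)\,\partial_xV^\chi(t,x;t,x)+\hat r(t,x;t,x)+\gamma(t),\tag{2.3}$$

where the derivative acts on the last argument only. As in [16, 21], an *equilibrium at temperature* $\tau>0$ is a policy with

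$$\chi=(1+e^{-q^\chi/\tau})^{-1}.\tag{2.4}$$

At $\tau=0$, a *relaxed equilibrium* is a policy with $\chi=1$ on $\{q^\chi>0\}$ and $\chi=0$ on $\{q^\chi<0\}$.

A model is $M=(b,r,F,\gamma)$. Let $\mathfrak M$ be the Banach space of models with $b,r,F\in C_b^{12}$ and $\gamma$ in the Zygmund class $\mathcal C^3([0,T])$. The latter consists of the continuous functions with

$$\|\gamma\|_{\mathcal C^3}=\sup|\gamma|+\sup_{\eta>0}\eta^{-3}\sup|\Delta_\eta^4\gamma|<\infty ,$$

where $\Delta^4_\eta$ is the fourth difference with step $\eta$. By Whitney's inequality [10, Chapter 6], on every interval of length $\ell$ such a function is within $C\|\gamma\|_{\mathcal C^3}\ell^3$ of a cubic polynomial. We call $M$ a *pure-discounting model* if $r$ and $F$ do not depend on $(\vartheta,y)$.

We use the bounded-drift estimate [21, Lemma 4.3]. If $c$ and $f$ are bounded and $\partial_tu+\partial_x^2u+c\,\partial_xu+f=0$, then

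$$\|u(t)\|_{C^1}\le C\|u(T)\|_{C^1}+C\int_t^T(t'-t)^{-1/2}\|f(t')\|_\infty\,dt',\tag{2.5}$$

where $C$ depends only on $T$ and $\|c\|_\infty$.

**Lemma 2.1 (Positive temperature).** *For each $M\in\mathfrak M$ and $\tau>0$ there is exactly one equilibrium $\chi_{M,\tau}$. Its value $J_{M,\tau}(t,x)=V^{\chi_{M,\tau}}(t,x;t,x)$ is continuous in $\tau$.*

*Proof.* For $q\in C_b$, let $\mathcal Tq$ be the score of the policy $(1+e^{-q/\tau})^{-1}$. This policy and its entropy are bounded Lipschitz functions of $q/\tau$. By (2.5), $\partial_xV^\chi$ is bounded uniformly in $\chi$. Applying (2.5) to a difference gives

$$\|(\mathcal Tq-\mathcal Tq')(t)\|_\infty\le C_\tau\int_t^T(t'-t)^{-1/2}\|(q-q')(t')\|_\infty\,dt'.$$

Hence an iterate of $\mathcal T$ is a contraction, locally uniformly in $\tau$. The map also depends continuously on $\tau$, and both claims follow. ∎

**Theorem 2.2 (Robust failure of annealing).** *Suppose that $\delta$ is not exponential. There are $t_0\in[0,T)$, $\epsilon>0$, and $J_-<J_+$ with the following property. For every sequence of positive temperatures $\tau_n\to0$, there are a pure-discounting model $M^\circ$ and a subsequence $(\tau_{n_i})$ such that every $M\in\mathfrak M$ with $\|M-M^\circ\|\le\epsilon$ satisfies*

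$$J_{M,\tau_{n_i}}(t_0,0)\ge J_+\quad(i\text{ even}),\qquad J_{M,\tau_{n_i}}(t_0,0)\le J_-\quad(i\text{ odd}).$$

*For every such $M$, the policies $\chi_{M,\tau_n}$ have no weak-$*$ limit.*

*The model $M^\circ$ has $b(t,x,a)=a$ and $r,F\in C_b^\infty$. Its reward path belongs to $\mathcal C^3$ and is $C^\infty$ away from one instant. If $\log\delta$ is strictly convex, as for hyperbolic discounting, one may take $t_0=0$.*

## 3. A scalar Volterra equation

Put $k(s)=\sqrt{s_+}$, $\langle s\rangle=\max(|s|,\tau^{1/3})$, and

$$\mathsf m_\tau(h)=\int_{\mathbb R}\frac{dx}{1+e^{(x^2-h)/\tau}}=2\,\mathbb E\sqrt{(h+\tau\mathsf L)_+},$$

where $\mathsf L$ is a standard logistic variable. For fixed $\tau$, this function is increasing and Lipschitz. The two representations give

$$
\begin{gathered}
|\mathsf m_\tau(h)-\mathsf m_\tau(h')|\le2|h-h'|^{1/2},\qquad \sqrt{h_+}\le\mathsf m_\tau(h)\le2\sqrt{h_+}+C\sqrt\tau,\\
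\tfrac12\sqrt{\pi\tau}\,e^{\min(h,0)/\tau}\le\mathsf m_\tau(h)\le\sqrt{\pi\tau}\,e^{h/\tau}.
\end{gathered}\tag{3.1}
$$

For $\beta>0$, polar coordinates give

$$\int_{\mathbb R}\mathsf m_\tau\big(h-(\pi u/\beta)^2\big)\,du=\beta\tau\log(1+e^{h/\tau})=\beta h_++O(\beta\tau).\tag{3.2}$$

Thus a nondegenerate maximum in time emits a pulse whose mass is essentially linear in its height.

Call a Borel function $E:[-1,1]\to\mathbb R$ an *$(\varepsilon,\tau)$-error* if $|E|\le\varepsilon$ and, for every $\ell\in[\tau^{1/3},1]$, it is within $\varepsilon\ell^3$ of some cubic polynomial on $[-\ell,\ell]$. We consider bounded solutions of

$$h(s)=g(s)-d(s)+E(s)-\int_{-1}^sk(s-u)m(u)\,du,\qquad m=\mathsf m_\tau(h),\tag{3.3}$$

on $[-1,1]$. Here $d\ge0$ is any bounded Borel function that vanishes on $[-1,3/4]$. It will serve only to switch the activity off. The equation is invariant under the scaling

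$$(s,h,m,\tau)\mapsto(\ell s,\ell^3h,\ell^{3/2}m,\ell^3\tau),\tag{3.4}$$

with $g$, $d$, and $E$ scaled like $h$.

**Theorem 3.1 (Scalar alternation).** *There are constants $R,\varepsilon>0$ and $m_-<m_+$ with the following property. For every positive sequence $\tau_n\to0$ there are a subsequence $(\tau_{n_i})$ and a function $g\in\mathcal C^3([-1,1])$, smooth away from $0$, with $|g|\le R$ and $g(-1)=-1$, for which the following holds. If $\tau=\tau_{n_i}$ and $E$ is an $(\varepsilon,\tau)$-error, then the solution of (3.3) satisfies $h(s)\le R\langle s\rangle^3$, and*

$$\int_{-1}^1m\ge m_+\quad(i\text{ even}),\qquad\int_{-1}^1m\le m_-\quad(i\text{ odd}).$$

### 3.1. A linear cancelling network

An ideal pulse at a node $a$ with gain $\beta$ acts on a function $u$ by

$$N_{a,\beta}u=u-\beta u(a)k(\cdot-a).$$

We call $\beta u(a)$ its mass. A *network* is a composition of such maps, applied in increasing order of the nodes. Let $\mathcal P_j$ be the polynomials of degree at most $j$, and let $\mathsf T$ take the cubic Taylor polynomial at $0$.

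**Lemma 3.2 (Cancellation with positive gains).** *There is a network $\mathcal N$ with nodes in $(-1,-1/2)$ and positive gains such that $\mathsf T\mathcal NP=0$ for every $P\in\mathcal P_6$.*

*Proof.* Let $\mathbb B$ be the closed unit ball of the linear maps $\mathcal P_6\to\mathcal P_3$, in any norm. We construct networks $\mathcal N_\Theta$ with positive gains, continuous in $\Theta\in\mathbb B$, such that $\|\mathsf T\mathcal N_\Theta-\Theta\|\le1$. By Brouwer's theorem, $\Theta\mapsto\Theta-\mathsf T\mathcal N_\Theta$ then has a fixed point, and there $\mathsf T\mathcal N_\Theta=0$. All limits below are uniform in $\Theta$.

*Step 1: the target.* Fix $\sigma_1<\dots<\sigma_7$ in $(-1,-1/2)$, with Lagrange basis $\Pi_1,\dots,\Pi_7$ of $\mathcal P_6$. For $s>\sigma_i$ put $w_i(s)=(s-\sigma_i)^{-19/2}p_i(s)$, where $p_i\in\mathcal P_{10}$ is determined by

$$p_i(\sigma_j)=\mathbf 1_{\{i=j\}},\qquad \mathsf Tw_i=\Theta\Pi_i-\mathsf T\Pi_i .$$

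These are eleven Hermite interpolation conditions, so $p_i$ exists and is affine in $\Theta$. We have $w_i(\sigma_j)=0$ for $j>i$, and

$$\mathsf T\Big(P+\sum_iP(\sigma_i)w_i\Big)=\Theta P.\tag{3.5}$$

*Step 2: real gains.* Fix $i$ and drop it from the notation. We can write $w=\sum_{j=0}^{10}c_jk^{(j)}(\cdot-\sigma)$, with $c_{10}\neq0$ independent of $\Theta$. Replace each derivative by its backward difference quotient with step $\eta$. This gives

$$w^\eta=-\sum_{l=0}^{10}\mu_l\,k(\cdot-\sigma-l\eta),\qquad\mu_l=O(\eta^{-10}),$$

and $w^\eta\to w$ in $C^3_{\rm loc}(\sigma,\infty)$ as $\eta\to0$. For $1\le l\le10$,

$$w^\eta(\sigma+l\eta)=c_{10}\eta^{-19/2}\{z_l+O(\eta)\},\qquad z_l=\sum_{j<l}(-1)^j\binom{10}j\sqrt{l-j}.$$

Here $z_1=1$ and $z_2=\sqrt2-10$. For $l\ge3$, the number $\sqrt3$ occurs in $z_l$ with a nonzero coefficient. Square roots of distinct squarefree integers are linearly independent over $\mathbb Q$, so every $z_l$ is nonzero.

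Give the node $\sigma+l\eta$ the gain $\mu_l/\{1+w^\eta(\sigma+l\eta)\}$. This cluster of eleven nodes maps the constant $1$ exactly to $1+w^\eta$. Its gains with $l\ge1$ are $O(\eta^{-1/2})$. Now take an input that is Lipschitz near $\sigma$ and vanishes at $\sigma$. Its first mass is zero, and by induction on $l$ the other masses are $O(\eta^{1/2})$. By linearity, the cluster maps $u$ to $u+u(\sigma)w+o(1)$ in $C^3_{\rm loc}(\sigma,\infty)$, uniformly for $u$ bounded in $C^1$ near $\sigma$.

Compose the seven clusters. The input of cluster $i$ converges near $\sigma_i$ to $P+\sum_{j<i}P(\sigma_j)w_j$, whose value at $\sigma_i$ is $P(\sigma_i)$. By (3.5), we can fix $\eta$ so that the resulting map $\mathcal P_6\to\mathcal P_3$ is within $1/2$ of $\Theta$.

*Step 3: positive gains.* Replace each node $a$ of gain $\beta$ by two nodes $a$ and $a+\eta'$, with gains $2/\sqrt{\eta'}$ and $2/\sqrt{\eta'}-\beta$. Both are positive for small $\eta'$. The second node reads

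$$u(a+\eta')-2u(a)=-u(a)+O(\eta').$$

The two masses are therefore $O(1/\sqrt{\eta'})$, and their sum is $\beta u(a)+O(\sqrt{\eta'})$. Hence the output of the pair differs from $N_{a,\beta}u$ by $O(\sqrt{\eta'})$ in $C^3_{\rm loc}(a,\infty)$. The input of every original node is smooth near that node, so these approximations can be composed. A small $\eta'$ gives the required $\mathcal N_\Theta$. ∎

### 3.2. The forcing and the cancellation of errors

Fix a network from Lemma 3.2, with nodes $a_1<\dots<a_N$ and gains $\beta_j$. Write

$$\mathcal NP=P-\sum_j\beta_jv_j(P)k(\cdot-a_j),\qquad v_j(P)=P(a_j)-\sum_{i<j}\beta_iv_i(P)k(a_j-a_i).$$

Let $\bar v$ bound $|v_j(P)|$ for all $j$ and all $P\in\mathcal P_6$ with $\sup_{[-1,1]}|P|\le2$. Choose $\phi\in C_c^\infty(-1,1)$ with

$$\phi(a_j)=\bar v+\bar v\sum_{i<j}\beta_ik(a_j-a_i),\qquad\phi=\bar v\sum_i\beta_ik(\cdot-a_i)\ \text{ on }[-\tfrac14,\tfrac14].\tag{3.6}$$

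Adding $\phi$ to the input raises every reading by $\bar v$ and leaves the output near $0$ unchanged.

The construction has a large parameter $\Lambda\ge4$ and a small parameter $\nu$, chosen in that order. Put

$$\ell_n=\Lambda^{-n},\qquad A=\nu^{50},\qquad\varepsilon=\Lambda^{-4}A.$$

Choose a smooth $\Psi\ge0$ on $(-\infty,0)$ with $\Psi(s/\Lambda)=\Lambda^{-3}\Psi(s)$ and $\Psi(-1)=1$. We require that its zeros in $[-1,-1/\Lambda]$ are exactly the $a_j$, and that $\Psi(s)=(\pi/\beta_j)^2(s-a_j)^2$ near $a_j$.

Next let $s_0=1/2$, and let $(s_j)_{j\ge0}$ be any sequence with

$$\nu^{-2}\le s_j/s_{j+1}\le2\nu^{-2}.\tag{3.7}$$

Put $W_j=[s_j,(1+\nu^{17})s_j]$. Fix $\psi\in C_c^\infty(0,1)$ with $0\le\psi\le4$ and $\psi=4$ on $[1/3,2/3]$. Define

$$
\begin{gathered}
g(s)=g_0(s)+A\sum_{n\ge0}\ell_n^3\,\phi(s/\ell_n),\\
g_0(s)=\begin{cases}-\Psi(s),&s<0,\\[1mm] \nu^{48}\Big\{-s^3+\displaystyle\sum_js_j^3\,\psi\Big(\frac{s-s_j}{\nu^{17}s_j}\Big)\Big\},&s\ge0.\end{cases}
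\end{gathered}\tag{3.8}
$$

This function is smooth away from $0$, it satisfies $g(-1)=-1$, and it is bounded independently of $(s_j)$. Without the two sums it is $C^{2,1}$. Each sum has the form $\sum\ell^3\varphi(s/\ell)$, with $\varphi\in C_c^\infty$ and $\ell$ in a lacunary set. Its fourth difference with step $\eta$ is at most $C\sum\min(\ell^3,\eta^4/\ell)\le C'\eta^3$. Thus $g\in\mathcal C^3$.

From now on $h$ solves (3.3), $E$ is an $(\varepsilon,\tau)$-error, and $\tau\le\varepsilon$. Let $n_*$ be the first $n$ with $\varepsilon\ell_n^3<\tau$. Put $\ell_*=\ell_{n_*}$ and

$$I(s)=\int_{-\ell_*}^sk(s-u)m(u)\,du,\qquad S(s)=\int_{-\ell_*}^sm(u)\,du .$$

Both functions are nondecreasing.

**Lemma 3.3 (Cancellation of the error).** *There are $\Lambda$ and $C$ such that the following holds for all small $\nu$. On $[-1,-\ell_*]$ we have $h\le CA|s|^3$ and $\int m\le CA$. On $[-\ell_*,1]$,*

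$$h=g_0-d+Y-I,\qquad|Y(s)|\le C(\tau+A|s|^3).\tag{3.9}$$

*Proof.* Extend $m$ by zero to the left of $-1$, and put

$$f_n(s)=A\sum_{i<n}\ell_i^3\phi(s/\ell_i)-\int_{u<-2\ell_n}k(s-u)m(u)\,du .$$

We prove by induction on $n\le n_*$ that

$$|E+f_n|\le A\ell_n^3\quad\text{on }[-\ell_n,\ell_n],\tag{3.10}$$

and that, for every $i<n$,

$$\int_{-\ell_i}^{-\ell_i/2}m\le C_1A\ell_i^{5/2},\qquad m\le A^2\ell_i^{3/2}\ \text{ on }[-\ell_i/2,-\ell_{i+1}].\tag{3.11}$$

During the induction, $C_1$, $C$, and $O(\cdot)$ depend only on the network and on $\phi$. The symbol $o(1)$ refers to $A\to0$ with $\Lambda$ fixed. The case $n=0$ holds because $|E|\le\varepsilon$.

Suppose the claims hold for some $n<n_*$. By (3.11), for small $A$ we have $|f_n^{(7)}|\le CA\sum_{i<n}\ell_i^{-4}$ on $[-\ell_n,\ell_n]$. Rescale by (3.4) so that $\ell_n=1$. The rescaled temperature is at most $\Lambda^{-4}A$. Approximate $E$ by a cubic and $f_n$ by its Taylor polynomial of degree six. This gives

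$$E+f_n=A\{P+O(\Lambda^{-4})\}\quad\text{on }[-1,1],\qquad P\in\mathcal P_6 .$$

For large $\Lambda$, (3.10) implies $|P|\le2$ on $[-1,1]$. On $[-1,-1/\Lambda]$,

$$h=-\Psi+A\phi+E+f_n-\int_{-2}^sk(s-u)m(u)\,du\le-\Psi+A(1+\|\phi\|_\infty).\tag{3.12}$$

Let $O_j=\{|s-a_j|\le A^{1/3}\}$. Outside these intervals, (3.12) gives $h\le-c_\Lambda A^{2/3}$, so $m\le A^2$ by (3.1). By (3.2) and (3.12), the mass $\mu_j=\int_{O_j}m$ is at most $\beta_j(2+\|\phi\|_\infty)A$. This determines $C_1$ and proves (3.11) for $i=n$.

The mass on $[-2,-1]$ is $o(A)$ by (3.11). Since the intervals $O_j$ shrink to points, on $O_j$ we have

$$h=-(\pi/\beta_j)^2(s-a_j)^2+A\{\phi(a_j)+P(a_j)+O(\Lambda^{-4})+o(1)\}-\sum_{i<j}\mu_ik(a_j-a_i).$$

Apply (3.2) and the monotonicity of $\mathsf m_\tau$, noting that the tails of the integral in (3.2) contribute $o(A)$. By (3.6), the inequality $\bar v+v_j(P)\ge0$, and induction on $j$,

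$$\mu_j=A\{\beta_j(\bar v+v_j(P))+O(\Lambda^{-4})+o(1)\}.$$

Using (3.6) again, for $|s|\le1/\Lambda$ we obtain

$$E+f_{n+1}=A\{\mathcal NP(s)+O(\Lambda^{-4})+o(1)\}=A\{O(\Lambda^{-4})+o(1)\},$$

because $\mathcal NP$ vanishes to fourth order at $0$. Fix $\Lambda$ large and then take $A$ small. The right side is then at most $A\Lambda^{-3}$ in absolute value, which closes the induction.

Constants may now depend on $\Lambda$. The claims on $[-1,-\ell_*]$ follow from (3.11) and (3.12). For $s\in[-\ell_*,1]$, take the largest $n\le n_*$ with $|s|\le\ell_n$. Then

$$Y=E+f_n+A\sum_{i\ge n}\ell_i^3\phi(s/\ell_i)-\int_{-2\ell_n}^{-\ell_*}k(s-u)m(u)\,du=O(A\ell_n^3).$$

If $n=n_*$, then $A\ell_n^3\le\Lambda^4\tau$. Otherwise $\ell_n\le\Lambda|s|$. ∎

### 3.3. The thermal pulse and the alternating chain

Fix $\Lambda$ as in Lemma 3.3. In this subsection constants are independent of $\nu$, $\tau$, and $(s_j)$, and $\nu$ is small. Call an index $j$ *free* if

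$$S(s_j)\le\nu^{49}s_j^{5/2}.$$

Put $\lambda=\tau^{1/3}$, and assume that

$$s_{j_*}=\nu^{-20}\lambda\quad\text{for some }j_*\ge2.\tag{3.13}$$

Then $\tau\le\varepsilon$. Since $\ell_*$ is comparable to $\nu^{-50/3}\lambda$, we also have $2\lambda\le\ell_*\le s_{j_*}$.

**Lemma 3.4 (Thermal pulse).** *Under (3.13), the index $j_*$ is free.*

*Proof.* Put $L=\log(1/\nu)$ and extend $\Psi$ by zero to $s\ge0$. On $[-\ell_*,2\lambda]$ we have $|Y|\le C\tau$ and $g_0\le-\Psi+C\tau$. Hence (3.1) gives

$$m\le C\bar m\,e^{-I/\tau},\qquad\bar m=\sqrt\tau\,e^{-\Psi/\tau}.$$

The function $\Psi$ is self-similar and has nondegenerate zeros. Therefore

$$\int_{-2\ell}^{-\ell}\bar m\le C\tau\ell^{-1/2}\quad(\ell>0),\qquad\int_{-2\lambda}^{2\lambda}\bar m\le4\tau\lambda^{-1/2}.\tag{3.14}$$

There are at most $CL$ dyadic scales between $\lambda$ and $\ell_*$. Summing (3.14) over them gives

$$S(2\lambda)\le C\lambda^{5/2},\qquad\int_{-\ell_*}^\lambda k(\lambda-u)\bar m(u)\,du\le CL\tau .$$

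Let $\sigma$ be the first time in $[-\ell_*,\lambda]$ at which $I=\tau\log L$, or $\sigma=\lambda$ if there is none. Put $\ell=\max(|\sigma|,\lambda)$, and split the integral $I(\lambda)$ into three parts.

- For $u\le-2\ell$ we have $k(\lambda-u)\le2k(\sigma-u)$, so this part is at most $2\tau\log L$.
- The part over $[-2\ell,\sigma]$ is at most $C\tau$ by (3.14).
- After $\sigma$ we have $e^{-I/\tau}\le1/L$, so the last part is also at most $C\tau$.

Thus $h\ge-C\tau-2\tau\log L$ on $[0,\lambda]$, and there $m\ge cL^{-2}\sqrt\tau$ by (3.1). Consequently

$$I(s)\ge cL^{-2}\lambda^{5/2}\sqrt s\qquad(s\ge2\lambda).\tag{3.15}$$

Now let $2\lambda\le s\le s_{j_*}$. Outside the windows $W_j$ we have $g_0+Y\le C\tau$, because $A\ll\nu^{48}$. In a window with $j>j_*$ we have $s\le2\nu^{-18}\lambda$. The bump in (3.8) is then at most

$$4\nu^{48}s^3\le C\nu^3\lambda^{5/2}\sqrt s\le I(s)/2 .$$

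In both cases $h\le C\tau-I/2$. By (3.1) and (3.15),

$$S(s_{j_*})\le C\lambda^{5/2}+C\sqrt\tau\int_0^\infty e^{-cL^{-2}\sqrt{s/\lambda}}\,ds\le CL^4\lambda^{5/2}=CL^4\nu^{50}s_{j_*}^{5/2}.$$

For small $\nu$ this is at most $\nu^{49}s_{j_*}^{5/2}$. ∎

**Lemma 3.5 (Alternation).** *Assume (3.13), and let $j\le j_*$ be free. Then $\int_{W_j}m\ge\frac13\nu^{41}s_j^{5/2}$. If $j\ge2$, then $j-2$ is free. If $j=1$, then $S(1)\le C\nu^{46}$.*

*Proof.* For $s\ge s_{j_*}$ we have $\tau\le\nu^{60}s^3$, and hence $|Y|\le C\nu^{50}s^3$. On $W_j$ this gives $h\le4\nu^{48}s_j^3$, so (3.1) yields

$$\int_{W_j}m\le C\nu^{41}s_j^{5/2}.$$

Since $j$ is free and $\ell_*\le s_j$, on $W_j$ we have

$$I\le C\sqrt{s_j}\,S(s_j)+(\nu^{17}s_j)^{1/2}\int_{W_j}m\le C\nu^{49}s_j^3 .$$

Therefore $h\ge\nu^{48}s_j^3$ on the middle third of $W_j$. The first claim follows from (3.1).

If $j\ge1$, this mass and (3.7) give $I\ge c\nu^{46}s_{j-1}^3$ on $W_{j-1}$, which dominates the bump there. Hence $h\le-\nu^{48}s^3/2$ from the end of $W_j$ up to $s_{j-2}$, or up to $1$ if $j=1$. On this range

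$$m\le\sqrt{\pi\tau}\,\exp(-\nu^{-12}/2)\le\nu^{60}s^{3/2}.$$

For $j\ge2$ it follows that

$$S(s_{j-2})\le C\nu^{41}s_j^{5/2}+\nu^{60}s_{j-2}^{5/2}\le C\nu^{51}s_{j-2}^{5/2},$$

so $j-2$ is free. For $j=1$ the same estimate gives $S(1)\le C\nu^{46}$. ∎

*Proof of Theorem 3.1.* Lemma 3.3 and the inequalities $I,d\ge0$ give $h\le R\langle s\rangle^3$. Suppose that (3.13) holds. By Lemmas 3.3–3.5, the total mass is at least $c\nu^{41}$ when $j_*$ is even, and at most $C\nu^{46}$ when $j_*$ is odd. Fix $\nu$ so small that $m_-:=C\nu^{46}<m_+:=c\nu^{41}$.

Every sufficiently large number is a product of an even number of factors from $[\nu^{-2},2\nu^{-2}]$, and also of an odd number of such factors. Along a sufficiently sparse subsequence $(\tau_{n_i})$, we can therefore choose $(s_j)$ subject to (3.7) so that $\nu^{-20}\tau_{n_i}^{1/3}=s_{j_i}$, with $j_i\ge2$ and $j_i\equiv i\pmod 2$. ∎

## 4. Reduction of the EEHJB system to the ridge

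### 4.1. The central model and the score equation

Since $\delta$ is not exponential, there is $u_*\in(0,T)$ with $\delta'(u_*)\ne\delta'(0)\delta(u_*)$. Put $t_*=T-u_*$. In this section all functions are written in the reverse time $s=t_*-t\in[-u_*,t_*]$. Define $\alpha$ by

$$\alpha e^{-u_*}\{\delta'(u_*)-\delta'(0)\delta(u_*)\}=4\sqrt\pi .\tag{4.1}$$

Take $\omega\in C_b^\infty(\mathbb R)$ with $\omega(x)=x^2$ on $[-1,1]$ and $\omega\ge1$ elsewhere. The central model $M^\circ$ has

$$b=a,\qquad F=\alpha\sin x,\qquad r=-a\big\{\omega(x-s)+\alpha\,\delta(u_*+s)e^{-u_*-s}\cos x\big\}.$$

Let $\varrho>0$ be small. Take $g$ and the subsequence from Theorem 3.1, applied to the sequence $\tau_n/\varrho^3$. Choose a smooth $d$ with $0\le d\le\varrho^{-3}$ that vanishes on $[-1,3/4]$ and equals $\varrho^{-3}$ near $1$. Put

$$\gamma^\circ(s)=\varrho^3(g-d)(s/\varrho)\qquad(|s|\le\varrho).$$

Extend this path smoothly so that $|\gamma^\circ|\le2$ everywhere, $\gamma^\circ\le-\varrho^3/2$ for $s\le-\varrho$, and $\gamma^\circ\le-1/2$ for $s\ge\varrho$.

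Set $\epsilon=\varrho^4$. Fix a model $M$ with $\|M-M^\circ\|\le\epsilon$ and a temperature $\tau\le1$. Let $\chi$, $q$, and $V$ be its equilibrium policy, score, and value.

We write $V(p;p')$ for the value that the self $p=(s,x)$ assigns to the continuation from $p'=(s',z)$. Throughout,

$$\theta=s-s'\ge0,\qquad\zeta=x-z .$$

Put $H=\tau\log(1+e^{q/\tau})$ and

$$D(p;p')=\hat b(p')\,\partial_zV(p;p')+\delta(\theta)\{\hat r(p;p')+\gamma(s')-q(p')\}.$$

The function $D$ measures how much the selves $p$ and $p'$ disagree about the action at $p'$. By (2.3), $D(p';p')=0$.

Let $V^0$ and $q^0+\gamma$ be the value and score of the policy that always uses action $0$, and let $\Gamma(p;p')$ be its transition density. Subtract (2.2) for this policy from (2.2) for $\chi$, and use the identity $\chi q-\tau\operatorname{KL}(\chi)=H-\tau\log2$. Duhamel's formula gives

$$(V-V^0)(p;p'')=\int_{s'<s''}\Gamma(p'';p')\{\delta(\theta)H(p')+\chi(p')D(p;p')\}\,dp'.\tag{4.2}$$

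With $\mathsf P(p;p')=\hat b(p)\,\partial_x\Gamma(p;p')$ and $G=\mathsf PD$, it follows that

$$q(p)=q^0(p)+\gamma(s)+\int K(p;p')\,dp',\qquad K=\{\delta(\theta)\mathsf P\,H(p')+G\,\chi(p')\}\mathbf 1_{\{\theta>0\}}.\tag{4.3}$$

For the central model, $\partial_zV^0(p;p')=\alpha\delta(u_*+s)e^{-u_*-s'}\cos z$. Hence its function $q^0$ is $-\omega(x-s)$. Its disagreement under the policy $0$ is

$$D^\circ(p;p')=\alpha e^{-u_*-s'}\cos z\,\{\delta(u_*+s)-\delta(\theta)\delta(u_*+s')\}.$$

By (4.1), $\partial_sD^\circ(0;0)=4\sqrt\pi$.

**Lemma 4.1 (Kernel estimates).** *The following bounds hold with constants independent of $\varrho$, $g$, $M$, and $\tau$.*

1. $\|q^0+\omega(x-s)\|_{C^4}\le C\epsilon$.
2. *We have $|\partial_x\Gamma|\le C\theta^{-1}e^{-c\zeta^2/\theta}$. For $|x|,|z|\le1$,*
$$\Gamma=(4\pi\theta)^{-1/2}e^{-\zeta^2/4\theta}\,\Xi(p;p'),\qquad\|\Xi-1\|_{C^5}\le C\epsilon .$$
3. *The function $D$ and its derivatives in $p$ up to order four are bounded by $C$. Moreover $|\partial_xD|\le C\epsilon$, and*
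$$|D-D^\circ|+|\partial_s(D-D^\circ)|\le C\epsilon+C\int_{-u_*}^{s'}(s'-u)^{-1/2}\|(\chi+H)(u,\cdot)\|_\infty\,du .$$

*Proof.* The function $V^0$ solves a linear heat equation whose drift $b_0=b(\cdot,0)$ and data are $\epsilon$-close to those of $M^\circ$ in $C^{12}$. Differentiate this equation in the state and reference variables and apply (2.5). Each derivative in flow time costs two state derivatives, so item 1 requires at most nine.

The first bound in item 2 is the classical gradient estimate for a fundamental solution [12]. For the second, put $\Phi=\frac12\int_0^xb_0$ and $\mathcal W=\partial_t\Phi+\frac12\partial_xb_0+\frac14b_0^2$. Girsanov's theorem and Itô's formula give

$$\Xi=e^{\Phi(p')-\Phi(p)}\,\mathbb E\exp\Big\{-\theta\int_0^1\mathcal W\big(p+u(p'-p)+(0,\sqrt{2\theta}\,\mathsf B_u)\big)\,du\Big\},$$

where $\mathsf B$ is a standard Brownian bridge. The function $\mathcal W$ and its derivatives up to order eleven are bounded by $C\epsilon(1+|x|)$. Regard $\sqrt\theta$ as an independent variable. The right side is then locally $1+O(\epsilon)$ in $C^{10}$, and it is even in $\sqrt\theta$. An even $C^{10}$ function is a $C^5$ function of the square, with a corresponding norm bound [20]. This proves item 2.

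For item 3, differentiate (2.2) in the reference variables, on which the policy does not depend, and apply (2.5). The derivative in the reference state has data of size $O(\epsilon)$, since $M^\circ$ is a pure-discounting model. Finally, $D-D^\circ$ equals

$$\hat b(p')\{\partial_z(V-V^0)(p;p')-\delta(\theta)\,\partial_z(V-V^0)(p';p')\}$$

up to a term that is $O(\epsilon)$ together with its $s$-derivative. Now use (4.2) and item 2. ∎

### 4.2. The ridge equation

Let $\mathcal B=[-\varrho,\varrho]\times[-2\varrho,2\varrho]$. We take $\tau=\tau_{n_i}$ so small that $\tau\le\varrho^4$ and $e^{-\varrho^3/4\tau}\le\tau^2$. From here on, $o(1)$ denotes a quantity that tends to zero with $\varrho$, uniformly in $g$, $M$, $\tau$, and all points, scales, and truncation times below.

**Proposition 4.2 (Ridge reduction).** *If $\varrho$ is small, then $\chi,H\le\tau^2$ outside $\mathcal B$, and $\int_{\mathcal B}H\le C\varrho^{11/2}$. Moreover,*

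$$\varrho^{-5/2}\int_{\mathcal B}\chi\ \ge m_+-o(1)\quad(i\text{ even}),\qquad\varrho^{-5/2}\int_{\mathcal B}\chi\ \le m_-+o(1)\quad(i\text{ odd}).$$

*Proof.* We advance in time by steps of length $\tau^4$. Given a time $\bar s$, put $\bar{\mathcal B}=\mathcal B\cap\{s'\le\bar s\}$. For $\ell\in[\tau^{1/3},\varrho]$ and $p\in\mathcal B$ with $|s|\le\ell$, define the background score

$$Q_\ell(p)=q^0(p)+\int_{\bar{\mathcal B}\cap\{s'<-2\ell\}}K(p;p')\,dp'.$$

Let $\xi_\ell(s)$ be the smallest maximizer of $Q_\ell(s,\cdot)$ on $[-2\varrho,2\varrho]$, and put $\xi(s)=\xi_{\langle s\rangle}(s)$. For $s\le\bar s+\tau^4$, the point $\xi(s)$ is unaffected by the truncation at $\bar s$, because $-2\langle s\rangle\le\bar s$.

The induction hypothesis is that, for $s\le\bar s$,

$$q\le-\varrho^3/4\ \text{ outside }\mathcal B,\qquad q(s,x)\le(R+1)\langle s\rangle^3-\tfrac12(x-\xi(s))^2\ \text{ in }\mathcal B.\tag{4.4}$$

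It is vacuous for $\bar s<-u_*$. We assume it and prove it up to $\bar s+\tau^4$.

*Step 1: concentration and the exterior.* For $p'\in\bar{\mathcal B}$ we have $\tau\le\langle s'\rangle^3$. Hence $\chi\le e^{q/\langle s'\rangle^3}$ and $H\le\langle s'\rangle^3e^{q/\langle s'\rangle^3}$. By (4.4),

$$\chi(p')+\langle s'\rangle^{-3}H(p')\le C\exp\Big\{-\frac{(z-\xi(s'))^2}{2\langle s'\rangle^3}\Big\}.\tag{4.5}$$

Put $m(s')=\int\chi\,\mathbf 1_{\bar{\mathcal B}}\,dz$, so that $m(s')\le C\langle s'\rangle^{3/2}$.

Up to time $\bar s$ we have $\chi,H\le\tau^2$ outside $\mathcal B$. Also $\int|K|\,dz\le C\theta^{-1/2}$ always, so a time strip of length $\tau^4$ contributes $O(\tau^2)$ to (4.3). Therefore

$$q=\tilde q+O(\tau^2)\quad\text{for }s\le\bar s+\tau^4,\qquad\tilde q:=q^0+\gamma+\int_{\bar{\mathcal B}}K\,dp'.\tag{4.6}$$

Lemma 4.1 gives $|D|\le C\theta+C\epsilon|\zeta|$, and hence $|G|\le C(1+\epsilon\theta^{-1/2})$. The integral in (4.6) is thus $O(\varrho^{5/2})$ everywhere, and it vanishes for $s\le-\varrho$. Outside $\mathcal B$, the quantity $q^0+\gamma$ is at most

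- $-\varrho^3/2+C\epsilon$ when $s<-\varrho$;
- $-\varrho^2+C\varrho^3$ when $|s|\le\varrho$ and $|x|>2\varrho$;
- $-1/2+C\epsilon$ when $s>\varrho$.

This extends the first inequality in (4.4).

For $p\in\mathcal B$ and $p'\in\bar{\mathcal B}$, the integral in item 3 of Lemma 4.1 is $O(\sqrt\varrho)$. Thus

$$\partial_sD=4\sqrt\pi+o(1),\qquad D=(4\sqrt\pi+o(1))\,\theta+O(\epsilon)\,\zeta.\tag{4.7}$$

*Step 2: the background ridge.* Let $j+l\le4$. For $p\in\mathcal B$ and $p'\in\bar{\mathcal B}$, Lemma 4.1 gives

$$|\partial_s^j\partial_x^l\mathsf P|\le C\theta^{-1-j-l/2}e^{-\zeta^2/5\theta},\qquad|\partial_s^j\partial_x^lD|\le o(1)\,\theta^{1/2-j-l/2}\big(1+|\zeta|/\sqrt\theta\big).$$

The second bound uses $\theta\le2\varrho$ and $\partial_xD=O(\epsilon)$. By Leibniz' rule,

$$|\partial_s^j\partial_x^lG|\le o(1)\,\theta^{-1/2-j-l/2}.\tag{4.8}$$

If $|s|\le\ell$ and $s'<-2\ell$, then $\theta$ is comparable to $|s'|=\langle s'\rangle$. With (4.5) we obtain, for $\ell\le\ell'\le\varrho$ and $|s|\le\ell$,

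$$|\partial_s^j\partial_x^l(Q_\ell-Q_{\ell'})|\le o(1)\int_\ell^{\ell'}u^{1-j-l/2}\,du.\tag{4.9}$$

On $\mathcal B$ we have $Q_\varrho=q^0=-(x-s)^2+O(\epsilon)$ in $C^4$. Hence

$$\partial_xQ_\ell=-2(x-s)+o(\varrho),\qquad\partial_x^2Q_\ell=-2+o(1),\qquad\partial_s\partial_xQ_\ell=2+o(1).$$

The maximizer is therefore unique and interior, with $\xi_\ell=s+o(\varrho)$ and $\xi_\ell'=1+o(1)$. Writing $h_\ell(s)=Q_\ell(s,\xi_\ell(s))$, we have

$$Q_\ell(s,x)=h_\ell(s)-(1+o(1))(x-\xi_\ell(s))^2.\tag{4.10}$$

By (4.9) we also have $|\xi_\ell-\xi_{\ell'}|\le C\ell'^{3/2}$ on $[-\ell,\ell]$. Let $|s|\le\ell$ and $-\varrho\le s'<s$, and take $\ell'=\max(\ell,\langle s'\rangle)$. Comparing both centers with the curve $\xi_{\ell'}$ gives

$$\xi_\ell(s)-\xi(s')=(1+o(1))\,\theta+O(\ell'^{3/2}).\tag{4.11}$$

*Step 3: nearby activity.* Let $p\in\mathcal B$ with $|s|\le\ell$, and let $p'\in\bar{\mathcal B}$ with $-2\ell\le s'<s$. Put

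$$X=|x-\xi_\ell(s)|,\qquad v=z-\xi(s'),\qquad Z=X+|v|+\ell^{3/2}.$$

By (4.11), $\zeta=(1+o(1))\theta+O(Z)$. Lemma 4.1 and (4.7) give

$$G=\theta^{-1/2}e^{-\zeta^2/4\theta}\big\{-(1+o(1))\zeta+O(\epsilon)(\theta+\zeta^2/\theta)\big\}.$$

The function $\zeta\mapsto\zeta e^{-\zeta^2/4\theta}$ is $1$-Lipschitz. Consequently

$$|G+\sqrt\theta|\le o(1)\sqrt\theta+CZ\theta^{-1/2}+C\epsilon\min(Z^2\theta^{-3/2},\theta^{-1/2}).$$

At fixed $v$, the integral of the right side over $0<\theta<3\ell$ is $o(1)Z$. By (4.5), $\chi\le Ce^{-v^2/16\ell^3}$. Integrating in $v$ shows that replacing $G$ by $-\sqrt\theta$ costs $o(1)\ell^{3/2}(X+\ell^{3/2})$. The term of $K$ containing $H$ contributes $O(\ell^{7/2})$. Together with (4.10), this gives

$$\tilde q(s,x)=\gamma(s)+E_\ell(s)-(k*m)(s)-X^2+o(1)(\ell^3+X^2),\tag{4.12}$$

where

$$E_\ell(s)=h_\ell(s)+\int_{s'<-2\ell}k(s-s')m(s')\,ds'.$$

*Step 4: distant activity.* We claim that

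$$|E_\ell^{(4)}|\le o(1)/\ell\quad\text{on }[-\ell,\ell].\tag{4.13}$$

Fix $s$, and let $\partial$ be the constant-coefficient derivative in the direction $(1,\xi_\ell'(s))$. At $p=(s,\xi_\ell(s))$ we have $\partial_xQ_\ell=\partial\partial_xQ_\ell=0$. Maximizing the Taylor expansion in $x$ gives

$$h_\ell^{(4)}(s)=\partial^4Q_\ell-3\,\frac{(\partial^2\partial_xQ_\ell)^2}{\partial_x^2Q_\ell}.$$

By (4.9), $\partial^2\partial_xQ_\ell=o(1)\ell^{-1/2}$, so the last term is $o(1)/\ell$. In $\partial^4Q_\ell$, the function $q^0$ contributes $O(\epsilon)$. The term containing $H$ contributes at most $C\int_0^\varrho u^{9/2-5}\,du=o(1)$.

It remains to integrate $\partial^4G+k^{(4)}(\theta)$ against $\chi$ over $\bar{\mathcal B}\cap\{s'<-2\ell\}$. The points with $|z-\xi(s')|>|s'|^{5/4}$ contribute $o(1)$, by (4.5) and (4.8). At the other points, (4.11) gives $\zeta=(1+o(1))\theta$. By Lemma 4.1 and (4.7), the function

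$$(\sigma,y)\mapsto\theta^{-1/2}G\big(p'+\theta(\sigma,y);p'\big)$$

is $o(1)$-close in $C^4$ to $-y\sigma^{-1/2}$ near $(1,1)$. On the diagonal $y=\sigma$, this limit equals $-k(\sigma)$. Hence $\partial^4G+k^{(4)}(\theta)=o(1)\theta^{-7/2}$. These points contribute $o(1)\int_\ell^\varrho u^{3/2-7/2}\,du=o(1)/\ell$, which proves (4.13).

*Step 5: closing the induction.* For $|s|\le\varrho$, put $h(s)=\max_{|x|\le2\varrho}\tilde q(s,x)$, and define $E$ by

$$h=\gamma^\circ+E-k*m .$$

By (4.12), $E=\gamma-\gamma^\circ+E_\ell+o(\ell^3)$ on $[-\ell,\ell]$. By (4.13) and Whitney's inequality, $E$ is within $o(\ell^3)$ of a cubic there. Taking $\ell=\varrho$, where $E_\varrho=O(\epsilon)$, also gives $E=o(\varrho^3)$. After rescaling $[-\varrho,\varrho]$ to $[-1,1]$ by (3.4), $E$ is therefore an $(o(1),\tau/\varrho^3)$-error.

Next take $\ell=\langle s\rangle$ in (4.12) and use (4.6). For points of $\mathcal B$ with $s\le\bar s+\tau^4$,

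$$q(s,x)=h(s)-(1+o(1))(x-\xi(s))^2+o(\langle s\rangle^3).\tag{4.14}$$

For $s\le\bar s$, (4.4) implies $h\le(R+2)\langle s\rangle^3$. Integrate (2.4) in $x$, using (4.14) and (3.1). The tails $|x-\xi(s)|>\varrho/2$ are negligible. We find that

$$e:=\{m-\mathsf m_\tau(h)\}\mathbf 1_{\{s\le\bar s\}}=o(\langle s\rangle^{3/2})\quad\text{on }[-\varrho,\varrho].$$

On $[-\ell,\ell]$, the part of $k*e$ coming from $s'\ge-2\ell$ is $o(\ell^3)$. The remaining part has fourth derivative $o(1)/\ell$. Thus, for small $\varrho$, the function $E-k*e$ rescales to an $(\varepsilon,\tau/\varrho^3)$-error.

Let $h^*$ solve

$$h^*=\gamma^\circ+E-k*e-k*\mathsf m_\tau(h^*)\quad\text{on }[-\varrho,\varrho].$$

The solution exists and is unique because $\mathsf m_\tau$ is Lipschitz, and it agrees with $h$ up to $\bar s$. Theorem 3.1 gives $h^*\le R\langle s\rangle^3$. It follows that $h\le h^*+C\tau^6$ up to $\bar s+\tau^4$. With (4.14), this extends the second inequality in (4.4).

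Hence (4.4) holds at all times, and Step 1 gives the first two assertions. For $\bar s\ge\varrho$ we have $h=h^*$ and

$$\int_{\mathcal B}\chi=\int_{-\varrho}^{\varrho}\mathsf m_\tau(h^*)\,ds+o(\varrho^{5/2}).$$

The last assertion now follows from Theorem 3.1. ∎

*Proof of Theorem 2.2.* Since $D^\circ(0;0)=0$ and $\partial_sD^\circ(0;0)\neq0$, there is $s^\dagger\in(0,t_*]$ such that $p^\dagger=(s^\dagger,0)$ satisfies $D^\circ(p^\dagger;0)\ne0$. This choice does not depend on $\varrho$. If $\log\delta$ is strictly convex, then $\delta(T)>\delta(t_*)\delta(u_*)$, and we take $s^\dagger=t_*$. Put $t_0=t_*-s^\dagger$.

Since $\sin0=0$, we have $V^0(p^\dagger;p^\dagger)=O(\epsilon+\tau)=o(\varrho^{5/2})$. By (4.2), Lemma 4.1, and Proposition 4.2,

$$J_{M,\tau}(t_0,0)=\frac{D^\circ(p^\dagger;0)}{\sqrt{4\pi s^\dagger}}\int_{\mathcal B}\chi+o(\varrho^{5/2}).$$

Fix $\varrho$ so small that the errors are negligible compared with $m_+-m_-$. This choice does not depend on the schedule. The even and odd temperatures then give separated values of both $J_{M,\tau}(t_0,0)$ and $\int_{\mathcal B}\chi$, uniformly in $M$. The latter excludes a weak-$*$ limit of the policies. Finally, discard the finitely many temperatures that are too large, and shift the index if necessary so that even indices give the larger value. ∎

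## 5. Consequences and an exact model

### 5.1. Selection, multiplicity, and learning

**Corollary 5.1 (Characterization of exponential discounting).** *In the setting of Section 2, the following are equivalent.*

1. *The discount function is exponential.*
2. *For every pure-discounting model, $J_{M,\tau}$ converges pointwise as $\tau\downarrow0$.*
3. *For some schedule $\tau_n\to0$, the values $J_{M,\tau_n}$ converge pointwise for a dense set of pure-discounting models, in the norm of $\mathfrak M$.*

*Proof.* Suppose that $\delta$ is exponential and that $M$ is a pure-discounting model. Then $V^\chi(\vartheta,y;t,x)=\delta(t-\vartheta)V^\chi(t,x;t,x)$, and (2.2)–(2.4) reduce to the HJB equation of the regularized optimal control problem. By comparison, $J_{M,\tau}(t,x)=\sup_\chi V^\chi(t,x;t,x)$. This differs from the unregularized supremum by at most $\tau\log2\int_0^T\delta$. So item 1 implies item 2, which implies item 3. If $\delta$ is not exponential, Theorem 2.2 excludes item 3. ∎

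**Corollary 5.2 (A continuum of equilibria).** *Let $M$ lie in the ball of Theorem 2.2. Every number in $[J_-,J_+]$ is the value at $(t_0,0)$ of a relaxed equilibrium at $\tau=0$. This equilibrium can be chosen as a weak-$*$ limit of regularized equilibria of $M$.*

*Proof.* Fix $J\in[J_-,J_+]$. By Lemma 2.1 and Theorem 2.2, there are temperatures $\tau_i'\to0$ with $J_{M,\tau_i'}(t_0,0)=J$. Along a subsequence, the policies converge weak-$*$ to some $\chi$.

The values solve heat equations with uniformly bounded sources and smooth terminal data. By (2.5), they and their flow-state gradients are uniformly Lipschitz in the reference variables. Hence values and gradients are equicontinuous, and they converge locally uniformly along a further subsequence.

Passing to the limit in Duhamel's formula identifies the limit as $V^\chi$ at $\tau=0$. The scores therefore converge locally uniformly to $q^\chi$. By (2.4), $\chi=1$ almost everywhere on $\{q^\chi>0\}$ and $\chi=0$ almost everywhere on $\{q^\chi<0\}$. Changing $\chi$ on a null set does not affect $V^\chi$. ∎

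**Corollary 5.3 (Plug-in learning).** *Fix a non-exponential $\delta$ and a schedule $\tau_n\to0$. Let $M$ lie in the interior of the ball of Theorem 2.2, and let $\widehat M_n\to M$ in probability in $\mathfrak M$. Then $J_{\widehat M_n,\tau_n}(t_0,0)$ does not converge in distribution.*

*Proof.* With probability tending to one, $\widehat M_n$ lies in the ball. The alternating bounds of Theorem 2.2 then apply to it. ∎

The schedule may be arbitrarily slow and the estimator arbitrarily accurate. This obstruction is therefore different from the $1/\log n$ resolution boundary of [21]. The ball does depend on the schedule.

### 5.2. An exact model with analytic data

If robustness is not required, nonconvergence also occurs with analytic data. The following example lies outside the class of Section 2, since it has three actions, state-dependent preferences, and linearly growing rewards. It is a vector version of the affine model in [21]. The dynamics behind it is known: exponential weights follow the replicator equation [15], whose time averages can cycle [13].

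Let the actions be the unit vectors of $\mathbb R^3$, and let $dX_t=m_t\,dt+dB_t$, where $m_t$ is the vector of action probabilities. Take $\delta\equiv1$, no terminal reward, and running reward

$$(x-y)^\top\mathsf Ka,\qquad\mathsf K=\begin{pmatrix}0&-2&1\\1&0&-2\\-2&1&0\end{pmatrix}.$$

Measure entropy relative to a nonuniform probability vector $\mu$ with positive entries.

**Proposition 5.4 (Replicator example).** *For each $\tau>0$ this model has exactly one state-independent equilibrium. Its mean displacement $\mathbb E[X_T-X_0]$ has no limit as $\tau\downarrow0$.*

*Proof.* Under a state-independent policy, the flow-state gradient of the value is $w(t)=\int_t^T\mathsf Km_u\,du$. The Gibbs condition reads $m_{t,i}\propto\mu_ie^{w_i(t)/\tau}$. It holds exactly when $m_t=p((T-t)/\tau)$, where

$$\dot p_i=p_i\{(\mathsf Kp)_i-p^\top\mathsf Kp\},\qquad p(0)=\mu .$$

The mean displacement is $\tau\int_0^{T/\tau}p(u)\,du$.

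Suppose that it converges to $Tz$. Then $p_i(u)\propto\exp\{u(\mathsf Kz)_i+o(u)\}$, so the probability vector $z$ is supported on the largest entries of $\mathsf Kz$. Checking the possible supports shows that $z$ must be uniform. Thus $\log p_i(u)=o(u)$ for every $i$. On the other hand,

$$\frac d{du}\log(p_1p_2p_3)=-1+3(p_1p_2+p_2p_3+p_3p_1)\le0,$$

with equality only at the uniform vector. The product starts below its maximum and decreases, so $p$ stays away from the uniform vector. The derivative is then bounded above by a negative constant, a contradiction. ∎

## 6. Discussion

A unique equilibrium at every positive temperature does not make annealing a selection rule. In the scalar two-action class considered here, any smooth departure from exponential discounting allows persistent oscillation on an open set of models. Nondegenerate state noise does not prevent this, and no positive feedback cycle is involved. The ridge feedback is negative, and the amplification comes from an infinite chain of pulses.

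The result has three limits. First, the reward path is only $\mathcal C^3$ at one instant, which is the regularity dictated by the scaling (3.4). Whether nonconvergence occurs on an open set of $C^\infty$ models remains open, and no robustness is claimed for the analytic example. Second, the radius of the ball and the gap $J_+-J_-$ are positive but very small. The theorem rules out a general convergence result and says nothing about the size of the effect in calibrated models. Third, the robust construction uses a finite horizon and a scalar state. Time-homogeneous infinite-horizon problems and controlled volatility are not covered.
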